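# Telling One Bit from Nearly Logarithmic Communication Complexity Is NP-Hard for Prepare-and-Measure Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montina, Pfaffhauser and Wolf expressed the asymptotic one-way cost of classically simulating a prepare-and-measure process as a minimax problem of exponential size. We show that, under standard complexity assumptions, no efficient procedure can replace it, even roughly. A process whose complete probability table has size $N$ costs at most $\log N$ bits. For every $0<\beta<1$, it is NP-hard to distinguish processes that can be simulated exactly with one bit from processes that need $(\log N)^\beta$ bits per instance, even in parallel. Under the gap exponential time hypothesis, the latter bound can be raised to $\delta\log N$, where $\delta>0$ depends on the exponent of the running time. Any constant gap survives fixed depolarizing noise of nonzero visibility. In these results, the dimension of the system and the number of outcomes are part of the input.

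---

The power of a quantum channel can be measured by the classical communication needed to reproduce its statistics. For a qubit, two bits are sufficient and, in the worst case, necessary [1, 2]. From dimension four on, no bounded message suffices [3], although the average length can be kept finite [4]. For a given finite set of states and measurements, Montina, Pfaffhauser and Wolf [5] found a formula for the cost per instance of parallel simulations. It holds in every probabilistic theory and yields an optimal protocol.

Their formula has exponentially many variables, and they asked for ways of reducing the computational effort. Later work provided a dual formulation [6] and a faster algorithm [7], whose cost is still exponential in the number of measurements. Hardness is known for neighbouring problems, such as membership in correlation polytopes [8] and finding the smallest quantum model of given data [9]. Large approximation gaps are known for colouring [10, 11] and label cover [12], which are related to communication tasks that only forbid certain outcomes. These gaps do not transfer directly to simulation, where every probability is prescribed.

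Here we prove that it is NP-hard to tell whether a given process costs one bit or nearly logarithmically many. Under a stronger assumption, the gap reaches the trivial upper bound, up to a constant that depends on the running time. The main difficulty is that the reduction must write down the exact statistics of a one-bit protocol that it cannot find. We overcome it with zero-knowledge encodings, in the spirit of Refs. [13, 14]. We then treat depolarizing channels, and show that an exponential running time is necessary under the exponential time hypothesis.

Following Ref. [5], a *game* $\mathbf G$ is a table of probabilities $P(w|s,m)$. Alice holds one of $S$ states $s$. Bob holds one of $M$ measurements $m$ and must generate the outcome $w$. They share randomness, and Alice sends Bob one message. The entries are rational, and the *size* $N$ is the bit length of the table. Logarithms are binary.

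Every table is a quantum game, with a noiseless channel, orthonormal states $|s\rangle$ and effects $\sum_sP(w|s,m)|s\rangle\langle s|$. Thus, our results apply to quantum theory when the dimension is part of the input.

Let $\mathcal V(\mathbf G)$ be the set of channels $\rho(\mathbf w|s)$, with $\mathbf w=(w_1,\dots,w_M)$, whose $m$-th marginal is $P(\cdot|s,m)$ for all $s$ and $m$. Theorem 1 of Ref. [5] identifies the asymptotic communication complexity with

$$
\mathcal D(\mathbf G)=\min_{\rho\in\mathcal V(\mathbf G)}\ \max_{\rho(s)}\ I(\mathbf w;s). \tag{1}
$$

This quantity is also a lower bound on the single-shot cost, and $\mathcal D\le\log S\le\log N$. We call $\mathbf G$ a *one-bit game* if a single instance can be simulated exactly with a message that is always one bit long. In that case $\mathcal D\le1$.

All our games have the following form.

**Definition.** A *scheme* consists of:

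- a finite set $R$ of *sites*, each with a set of *labels*, encoded as distinct nonzero strings in $\mathbb F_2^b$;
- a family of subsets $m\subseteq R$, called *blocks*, each with a set of *admissible* labelings;
- for every site $r$ and block $m$, a distribution $p_{r,m}$ on those labelings of $m\cup\{r\}$ that are admissible on $m$.

The scheme is *consistent* if some random labeling $Z$ of all of $R$ has every $p_{r,m}$ as a marginal.

The *game of the scheme* has the states $(r,h)\in R\times\mathbb F_2^b$ and one measurement for each block. Its outcome is obtained by drawing $z$ from $p_{r,m}$ and reporting the bit $\sigma=h\cdot z_r$ together with the restriction of $z$ to $m$.

The table of this game can be computed whether or not the scheme is consistent. If it is, the following protocol is available.

**Parity protocol.** Alice and Bob share $Z$. Alice sends $\sigma=h\cdot Z_r$. Bob outputs $\sigma$ and the restriction of $Z$ to $m$.

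Hence the game of a consistent scheme is a one-bit game. In the other direction, any cheap simulation confines the labels of many sites to short lists.

**Lemma 1.** Let $\mathbf G$ be the game of a scheme, and let $L=\lceil2^{\mathcal D(\mathbf G)+1}\rceil$. One can declare a fraction at least $1/L$ of the sites *good*, and give each good site $r$ a list $\Lambda_r$ of at most $L$ labels, so that the following holds. Every block has an admissible labeling $z$ with $z_r\in\Lambda_r$ for all its good sites.

*Proof.* Take a minimizer $\rho$ in Eq. (1), and put $A_{\mathbf w}=\{s:\rho(\mathbf w|s)>0\}$. For uniform $s$, the entropy of $s$ given $\mathbf w$ is at most $\log\max_{\mathbf w}|A_{\mathbf w}|$. Therefore

$$
\max_{\mathbf w}|A_{\mathbf w}|\ge 2^{-\mathcal D}S\ge 2S/L. \tag{2}
$$

Fix a maximizing $\mathbf w$ and let $H_r=\{h:(r,h)\in A_{\mathbf w}\}$. Call $r$ good if $|H_r|\ge2^b/L$. By Eq. (2), a fraction at least $1/L$ of the sites is good.

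Let $\Lambda_r$ contain the labels $\zeta$ for which $h\cdot\zeta$ is constant on $H_r$. They are orthogonal to all differences of elements of $H_r$. These differences span a space with at least $|H_r|$ elements, so $|\Lambda_r|\le2^b/|H_r|\le L$.

Finally, write $w_m=(\sigma,z)$. This outcome has positive probability for every state in $A_{\mathbf w}$. Thus $z$ is admissible, and $h\cdot z_r=\sigma$ whenever $r\in m$ and $h\in H_r$. $\square$

Our first main result is the following.

**Theorem 1.** For every $0<\beta<1$, it is NP-hard to distinguish one-bit games from games of size $N$ with $\mathcal D\ge(\log N)^\beta$.

The theorem applies equally to the asymptotic, entropic, average and worst-case costs, since each of them is at most one in the first case and at least $\mathcal D$ in the second. Unless $\mathrm P=\mathrm{NP}$, every efficiently computable upper bound on $\mathcal D$ is at least $(\log N)^\beta$ on infinitely many one-bit games. Likewise, every efficiently computable lower bound is at most one on infinitely many games that cost $(\log N)^\beta$ bits.

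The proof is in the appendix. It starts from the hardness of quadratic equations [15], as does the label-cover result of Dinur and Safra [12]. A solution is hidden by bivariate secret sharing [16], and the labels are the views of imaginary parties, as in Ref. [17]. Any few views have a distribution that does not depend on the solution, so the table can be computed. The central step is to recover an assignment from the lists of Lemma 1, although they cover only a small fraction of the views.

A stronger assumption almost closes the remaining gap to $\log N$. The gap exponential time hypothesis (Gap-ETH) [18] asserts that there are constants $\eta,\kappa>0$ with the following property. No algorithm running in time $O(2^{\kappa n})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\eta n$ clauses.

**Theorem 2.** Assume Gap-ETH. For every $c$ there is $\delta>0$ such that no algorithm running in time $O(N^c)$ distinguishes one-bit games from games of size $N$ with $\mathcal D\ge\max\{2,\delta\log N\}$.

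In particular, under Gap-ETH no upper bound computable in polynomial time is $o(\log N)$ on all one-bit games. Sending the index $s$ already achieves $\log N$. The proof, also in the appendix, combines the same encoding with a biclique-counting argument due to Manurangsi [19].

Lemma 1 uses the zeros of the table, so one may ask whether the hardness disappears with noise. Let us send the states $|s\rangle$ through a depolarizing channel of visibility $\gamma$. The resulting game $\mathbf G_\gamma$ has the table

$$
P_\gamma(w|s,m)=\gamma P(w|s,m)+\frac{1-\gamma}{S}\sum_{s'}P(w|s',m).
$$

**Theorem 3.** (a) For every fixed rational $0<\gamma\le1$ and every constant $C>1$, it is NP-hard to distinguish whether $\mathbf G_\gamma$ is a one-bit game or has $\mathcal D\ge C$.

(b) Let $0<\beta<1$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm approximates $\mathcal D$ on all games within a factor $2^{(\log N)^\beta}$.

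The large factor in (b) arises at low visibility, where the cost is far below one bit.

*Proof.* For some $\eta>0$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves a fraction at least $\eta$ of the edges monochromatic [20]. Take such a graph, with $n$ vertices and none isolated.

We use a splitting of colours similar to that of Ref. [21]. Give each vertex two *shares* with values in $\mathbb Z_3$, whose sum is its colour. The four shares of an edge have 54 *proper* assignments, in which the two colours differ.

Given a proper colouring, permute the three colours at random and split each vertex's colour independently at random. The four shares of any edge are then uniform over the proper assignments. Any single further share is uniform and independent of those four. Call this joint distribution of an edge and a share the *local law*. It is defined for every graph.

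We build a scheme whose sites are the $k$-tuples of shares, with labels in $\mathbb Z_3^k$ and $b=2k$. A $k$-tuple of edges defines the block of the $4^k$ sites whose $i$-th share belongs to the $i$-th edge for every $i$. The admissible labelings are those induced by $k$ proper assignments. The distribution $p_{r,m}$ follows the local law independently in each coordinate. The table has size $n^{O(k)}$ and is computed in that time.

Since labels are nonzero, averaging over $h$ makes $\sigma$ uniform. Moreover, the labeling of a block has the same distribution for every state. Hence the depolarizing channel just flips $\sigma$ with probability $(1-\gamma)/2$.

If the graph is 3-colourable, $k$ independent random splittings show that the scheme is consistent. Alice can perform the flip herself, so $\mathbf G_\gamma$ is a one-bit game. Bob's array of outcomes is a function of the noisy bit and of $Z$, which is independent of $s$. With $H_2$ the binary entropy, this gives

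$$
\mathcal D(\mathbf G_\gamma)\le1-H_2\!\left(\tfrac{1-\gamma}2\right)\le\gamma^2. \tag{3}
$$

Now suppose that the graph is far from 3-colourable. Choose a block $m$ uniformly and then $r\in m$ uniformly. For any labels $\zeta_r$ of the sites and any admissible labelings $z^m$ of the blocks,

$$
\Pr[z^m_r=\zeta_r]\le\epsilon\equiv2^{-\lfloor c_0k\rfloor}, \tag{4}
$$

where $c_0>0$ is a constant. Indeed, for $k=1$ the left-hand side is the winning probability in a two-prover game, and it is at most $1-\eta/4$. By Raz's theorem [22], $k$-fold parallel repetition reduces it exponentially, at a rate depending only on $\eta$ and the sizes of the answer sets.

Let $s=(r,h)$, with $r$ distributed as above and $h$ uniform. For an array with entries $w_m=(\sigma^m,z^m)$, define

$$
B(\mathbf w,s)=\mathbb E_{m|r}\,(-1)^{\sigma^m+h\cdot z^m_r}\in[-1,1].
$$

Under any $\rho\in\mathcal V(\mathbf G_\gamma)$, the mean of $B$ is $\gamma$. For fixed $\mathbf w$ and $r$, we have $\mathbb E_hB=0$, and Parseval's identity gives

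$$
\mathbb E_hB^2\le\sum_\zeta\Pr_{m|r}[z^m_r=\zeta]^2\le\max_\zeta\Pr_{m|r}[z^m_r=\zeta].
$$

By Eq. (4), $\mathbb E_sB^2\le\epsilon$. For $\lambda\ge0$ we have $e^{\lambda B}\le1+\lambda B+B^2(e^\lambda-1-\lambda)$, so

$$
\mathbb E_se^{\lambda B}\le1+\epsilon(e^\lambda-1-\lambda)
$$

for every $\mathbf w$. We apply the variational formula for the relative entropy to the joint distribution of $(\mathbf w,s)$ and the product of its marginals. It yields

$$
\mathcal D(\mathbf G_\gamma)\ln2\ge\lambda\gamma-\epsilon(e^\lambda-1-\lambda). \tag{5}
$$

For (a), take $\lambda=\ln(1/\epsilon)$. The right-hand side is at least $\gamma\ln(1/\epsilon)-1$, which exceeds $C$ for a large constant $k$.

For (b), take $\gamma=\epsilon$ and $\lambda=\ln2$. Then Eq. (5) gives $\mathcal D>\epsilon/2$, whereas Eq. (3) gives $\mathcal D\le\epsilon^2$. The ratio is $2^{\Omega(k)}$. Choose $k=\lceil\log n\rceil^a$, with an integer $a$ such that $a/(a+1)>\beta$. The reduction takes quasi-polynomial time, and $(\log N)^\beta=o(k)$. $\square$

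The case $k=1$ shows that the exponential running time in Refs. [5, 7] cannot be avoided in general.

**Theorem 4.** Under the exponential time hypothesis, $\mathcal D$ cannot be computed to additive accuracy $1/S$ in time $2^{o(S+M)}N^{O(1)}$, even for measurements with 108 outcomes.

*Proof.* Under this hypothesis, 3-colourability of a graph $(V,E)$ cannot be decided in time $2^{o(|V|+|E|)}$ [23]. Remove isolated vertices and use the scheme above with $k=1$ and no noise. Then $S=8|V|$, $M=|E|$, and there are $2\times54$ outcomes. A colourable graph gives $\mathcal D\le1$.

Take any $\mathbf w$ with $A_{\mathbf w}$ nonempty, and define $H_r$ as in Lemma 1. If $r\in m$ and $w_m=(\sigma,z)$, then $H_r$ lies in the two-element set $\{h:h\cdot z_r=\sigma\}$. If $|H_r|=2$, then $z_r$ is determined by $H_r$, so it is the same for all blocks. Thus $|A_{\mathbf w}|=S/2$ would give a proper colouring.

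For a non-colourable graph, we therefore have $|A_{\mathbf w}|\le S/2-1$ for every $\mathbf w$. Equation (2) then gives $\mathcal D>1+2/S$. $\square$

In conclusion, the formula of Ref. [5] has no efficient substitute for general tables unless $\mathrm P=\mathrm{NP}$. A process can be exactly reproducible with one classical bit while its complete statistics give no efficient way to rule out a cost of $(\log N)^\beta$ bits. Under Gap-ETH, the same holds for a constant fraction of $\log N$, with the fraction depending on the running time.

We have not shown that a single $\delta$ works against all polynomial-time algorithms. By Eq. (9) below, this would follow for $\mathrm P\ne\mathrm{NP}$ if the theorem of Ref. [15] held for fields of size $n^{\Theta(1)}$, a form of the sliding-scale conjecture. Our theorems also do not cover systems of fixed dimension or two-outcome measurements.

## Appendix

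*Encoding of quadratic equations.* Consider $n$ equations $f_e(x)=0$ of degree at most two over a finite field $\mathbb F$. Equation $e$ involves a set $X_e$ of at most $q$ variables. Fix an integer $t\ge1$ with $|\mathbb F|\ge2t+2$.

We call both variables and equations *objects*, and we put $O_e=X_e\cup\{e\}$. Let $d_o=t$ if $o$ is a variable and $d_o=2t-1$ if it is an equation.

A *cell* is a pair $(e,u)$ with $u\in\mathbb F\setminus\{0\}$. A *label* of this cell is a family of univariate polynomials $(a_o)_{o\in O_e}$, with $\deg a_o\le d_o$, such that

$$
f_e\big((a_v(0))_{v\in X_e}\big)=u\,a_e(0). \tag{6}
$$

Labels $a$ of $(e,u)$ and $a'$ of $(e',u')$ are *compatible* if, for every $o\in O_e\cap O_{e'}$,

$$
a_o(u')=a'_o(u),\qquad\text{and}\qquad a_o=a'_o\ \text{ when }u=u'. \tag{7}
$$

In particular, two labels of the same cell are compatible exactly when they are equal.

For a set $T$ of cells, let $U_o$ contain those $u$ for which some $(e,u)\in T$ has $o\in O_e$. We call $T$ *small* if $|U_o|\le t$ for every $o$.

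**Lemma 2.** Every small set has a pairwise compatible labeling. If the equations have a common solution, there is a random labeling of all cells whose restriction to every small set is uniform over its pairwise compatible labelings.

*Proof.* A pairwise compatible labeling of a small set $T$ amounts to polynomials $a_{o,u}$, for $u\in U_o$, that satisfy $a_{o,u}(u')=a_{o,u'}(u)$ and Eq. (6).

Choose $I_o\subseteq\mathbb F$ with $d_o+1$ elements, containing $U_o\cup\{0\}$. By interpolation, the polynomials $a_{o,u}$ correspond to the rows indexed by $U_o$ of a symmetric $I_o\times I_o$ matrix. For a variable, the entries of these rows are free, up to symmetry. For an equation, Eq. (6) determines the entries $(u,0)$ from those of the variables, and the others are free. Thus compatible labelings exist. Their uniform distribution is obtained by drawing the free entries independently and uniformly.

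Let $x$ be a solution. We choose symmetric polynomials $A_o(X,Y)$ of degree at most $d_o$ in each argument. First, independently for each variable, take $A_v$ uniformly subject to $A_v(0,0)=x_v$. The polynomial $f_e((A_v(X,0))_v)$ has degree at most $2t$ and vanishes at zero. So we can next take, independently for each equation, $A_e$ uniformly subject to

$$
X\,A_e(X,0)=f_e\big((A_v(X,0))_{v\in X_e}\big).
$$

Give $(e,u)$ the label $a_o=A_o(u,\cdot)$. These labels satisfy Eqs. (6) and (7).

Evaluation on $I_o\times I_o$ is a bijection from these symmetric polynomials to symmetric matrices. The condition on $A_v$ fixes only the entry $(0,0)$, which lies in no row of $U_v$. The condition on $A_e$ fixes only row and column zero. Hence the free entries of $T$ are independent and uniform. $\square$

*Proof of Theorem 1.* Fix $\beta'\in(\beta,1)$. Dinur, Fischer, Kindler, Raz and Safra [15] proved that the following is NP-hard for some constant $q$. Given $n$ quadratic equations, each in at most $q$ variables, over a field with $\log|\mathbb F|=\Theta((\log n)^{\beta'})$, distinguish whether they have a common solution or no assignment satisfies more than a fraction $2/|\mathbb F|$ of them.

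Set $t=q+3$; we may assume that $n$ is large. The sites of our scheme are the cells, and the blocks are the nonempty sets of at most $q+2$ cells. A labeling is admissible if it is pairwise compatible. Each set $m\cup\{r\}$ is small, and we take $p_{r,m}$ uniform over its pairwise compatible labelings.

Labels have $O(\log|\mathbb F|)$ bits, so enumeration produces the table in time $(n|\mathbb F|)^{O(1)}=n^{O(1)}$. If the system is solvable, Lemma 2 shows that the scheme is consistent, and we obtain a one-bit game.

Suppose instead that no assignment satisfies more than a fraction $2/|\mathbb F|$. Apply Lemma 1, and call an equation *good* if a fraction at least $1/(2L)$ of its cells is good. A fraction at least $1/(2L)$ of the equations is good. Put $J=2tL$ and $K=(JL)^{2t}$. We derive a contradiction from the assumption

$$
\frac{|\mathbb F|-1}{2L}>2tK^{q+1}. \tag{8}
$$

Under this assumption, every good equation has more than $2tK^{q+1}\ge J$ good cells.

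First, we attach a short list of polynomials to each object $o$ that belongs to a good equation. Fix one such equation $e_o$ and $J$ distinct good cells $(e_o,u_{o,j})$, $j=1,\dots,J$. Let $\Phi_o$ consist of all polynomials

$$
\phi(X)=\sum_{j\in I}c_j\,\psi_j(X)
$$

obtained as follows. The set $I\subseteq\{1,\dots,J\}$ has $2t$ elements. Each $\psi_j$ is the $o$-component of a label in the list of $(e_o,u_{o,j})$. The $c_j$ are the interpolation coefficients for which $g(0)=\sum_{j\in I}c_j\,g(u_{o,j})$ whenever $\deg g<2t$. Then $|\Phi_o|\le K$, and every element of $\Phi_o$ has degree at most $d_o$.

Next, let $(e,u)$ be a good cell of a good equation. For each $j$, the set

$$
\{(e,u)\}\cup\{(e_o,u_{o,j}):o\in O_e\}
$$

is a block of good cells. By Lemma 1, it has a pairwise compatible labeling taken from the lists. Since $J=2tL$, there is a set $I$ of $2t$ indices $j$ for which $(e,u)$ receives the same label $a$.

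For $j\in I$ and $o\in O_e$, Eq. (7) gives $a_o(u_{o,j})=\psi_j(u)$, where $\psi_j$ is the $o$-component of the label received by $(e_o,u_{o,j})$. This also holds if the two cells coincide. As $\deg a_o<2t$, interpolation gives $a_o(0)=\phi_o(u)$ for some $\phi_o\in\Phi_o$. By Eq. (6), $u$ is a root of

$$
f_e\big((\phi_v(X))_{v\in X_e}\big)-X\phi_e(X).
$$

There are at most $K^{q+1}$ tuples $(\phi_o)_{o\in O_e}$. By Eq. (8), one of them serves more than $2t$ values of $u$. The displayed polynomial has degree at most $2t$, so it vanishes identically for that tuple. Setting $X=0$, we find that the values $\phi_v(0)$ satisfy equation $e$.

Finally, choose $\phi_v\in\Phi_v$ uniformly and independently, and set $x_v=\phi_v(0)$. Variables in no good equation are set arbitrarily. Each good equation is satisfied with probability at least $K^{-q}$. Some assignment therefore satisfies a fraction at least $1/(2LK^q)$ of all equations. By Eq. (8), this exceeds $2/|\mathbb F|$, a contradiction.

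Thus Eq. (8) is false, that is, $|\mathbb F|\le1+4tL(2tL^2)^{2t(q+1)}$. Since $L\le2^{\mathcal D+2}$,

$$
\mathcal D\ge\frac{\log|\mathbb F|}{4t(q+1)+1}-O(1), \tag{9}
$$

where the additive constant depends only on $q$. As $\log N=O(\log n)$ and $\beta'>\beta$, the right-hand side exceeds $(\log N)^\beta$ for large $n$. $\square$

*Proof of Theorem 2.* By the linear-size reduction of Ref. [24], we may assume in Gap-ETH that each variable occurs a bounded number of times. Represent the literals $x$ and $\neg x$ by the polynomials $x-1$ and $x$. Replace a clause with literal polynomials $l_1,l_2,l_3$ (repeating one if necessary) by the equations $l_1l_2=y$ and $yl_3=0$, where $y$ is a new variable.

Over any field, a satisfying assignment gives a solution. Conversely, if both equations hold, the clause is satisfied when $x$ is read as true exactly for $x=1$. After renaming constants, we have $n$ quadratic equations with each variable in at most $\Delta$ of them. Either they have a solution, or every assignment violates at least $\eta n$ of them. No algorithm distinguishes the two cases in time $O(2^{\kappa n})$.

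Set $t=3\Delta$, and fix a field of prime order $p\ge2t+2$. For a constant $g\ge2$, split the equations into $\lceil n/g\rceil$ groups of at most $g$. A site is now a choice of one cell from each group, and its label is a tuple of labels of these cells. The blocks are the sets of one or two sites. A labeling is admissible if all the cell labels in it are pairwise compatible.

Three sites contain at most three cells of each equation, so their cells form a small set. Let $p_{r,m}$ be induced by the uniform pairwise compatible labeling of the cells of $m\cup\{r\}$. By Lemma 2, a solvable system gives a one-bit game. The size of the table and the time needed to compute it are at most

$$
2^{O(n\log g/g)}, \tag{10}
$$

for large $n$, with an implied constant independent of $g$.

Suppose that every assignment violates at least $\eta n$ equations, and apply Lemma 1. Consider the pairs $(r,i)\in R\times\{1,\dots,L\}$. If $r$ is good and $i\le|\Lambda_r|$, the pair *carries* the $i$-th label of $\Lambda_r$. Two pairs are *linked* if both carry labels and every cell label of the first is compatible with every cell label of the second.

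By Lemma 1, any two good sites, equal or not, give at least one link. Two independent uniform pairs are therefore linked with probability at least $L^{-4}$. Draw $\ell$ *left* pairs and $\ell$ *right* pairs, independently and uniformly. Let $\mathcal E$ be the event that every left pair is linked to every right pair. Two applications of Jensen's inequality give

$$
\Pr[\mathcal E]\ge L^{-4\ell^2}. \tag{11}
$$

We now bound this probability from above. Assume that $\mathcal E$ occurs. A cell appearing on both sides has the same label in all its appearances, and the labels of any two such cells are compatible. Call an equation *covered* if all its $p-1$ cells appear on both sides.

For each object $o$ of a covered equation, we obtain polynomials $a_{o,u}$ for all $u\ne0$. By Eq. (7), they do not depend on the covered equation used, and $a_{o,u}(u')=a_{o,u'}(u)$. Fix $2t$ distinct nonzero points $u_j$, with coefficients $c_j$ for interpolation at zero, and let $\phi_o=\sum_jc_j\,a_{o,u_j}$. Then

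$$
a_{o,u}(0)=\sum_jc_j\,a_{o,u}(u_j)=\phi_o(u).
$$

For a covered equation $e$, the polynomial $f_e((\phi_v(X))_v)-X\phi_e(X)$ has degree at most $2t$ and, by Eq. (6), at least $p-1>2t$ roots. It is zero, so the assignment $x_v=\phi_v(0)$ satisfies all covered equations. At least $\eta n$ equations are therefore uncovered. It follows that one of the two sides misses at least $\eta n/2$ cells.

A uniform site picks independently one of at most $gp$ cells in each group. It avoids a fixed set $T$ of cells with probability at most $\exp(-|T|/(gp))$. A union bound over the two sides and the at most $2^{pn}$ sets of cells gives

$$
\Pr[\mathcal E]\le2^{pn+1}\exp\!\left(-\frac{\ell\eta n}{2gp}\right)\le2^{-n}
$$

for the constant $\ell=\lceil2gp(p+2)/\eta\rceil$. Comparing with Eq. (11), we get

$$
\mathcal D\ge\frac{n}{4\ell^2}-2.
$$

By Eq. (10), this is at least $\max\{2,\delta\log N\}$ for large $n$, where $\delta>0$ does not depend on $n$.

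Given $c$, choose $g$ so large that building the table and running an $O(N^c)$ algorithm on it take time $O(2^{\kappa n})$. If the algorithm distinguished the two kinds of games for the resulting $\delta$, it would contradict Gap-ETH. $\square$
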